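\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\x{\mathbf{x}}
\def\g{\mathbf{g}}
\def\h{\mathbf{h}}
\def\e{\mathbf{e}}
\def\q{\mathbf{q}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\br{\mathbf{r}}
\def\xh{\widehat{\x}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cS{\mathcal{S}}
\def\TV{\mathrm{TV}}
\def\sign{\mathrm{sign}}

\title{The Batch-Size Tradeoff for Gaussian Compressive Sensing by\\ Stochastic Gradient Methods with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
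In this paper, we determine the cost of using small batches when a sparse signal is recovered by a stochastic gradient method that stores little of each gradient. The signal is $s$-sparse in $\R^d$. Each iteration supplies the least-squares gradient of $m$ fresh noiseless Gaussian measurements, and the method may keep $B$ bits and $B$ exact entries of it. For $\log^4 d\le s\le m$ and $Cs\log d\le B\le d$, we prove that the optimal number of iterations for halving the error is
\[
\exp\Big(\big[\sqrt{\log(d/B)}-\sqrt{m/(2s)}\,\big]_+^2\Big)
\]
up to powers of $\log d$. The result has two sides. First, if $s=d^\theta$ and $m=2\beta s\log(d/s)$ with fixed $\theta,\beta\in(0,1)$, then stochastic proximal gradient descent with $O(s)$-sparse iterates needs $(d/s)^{(1-\sqrt\beta)^2-o(1)}$ iterations, as does every method with a comparable budget. Second, the bound is attained by a thresholding algorithm that, with probability at least $0.9$, never leaves the true support.
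\end{abstract}

\section{Introduction and Related Work}

Compressive sensing asks for an $s$-sparse vector $\x_*\in\R^d$ given linear measurements $U\x_*$, where $U\in\R^{m\times d}$. \citet{jin} view $U^\top U(\x-\x_*)$ as a stochastic gradient of $\frac12\|\x-\x_*\|_2^2$ and follow each gradient step by soft thresholding. Their algorithm converges geometrically, and the only vector it carries between iterations is $2s$-sparse. Its restricted isometry assumption calls for a large constant times $s\log(d/s)$ Gaussian measurements in every gradient. They remark that thresholding takes over the role of averaging, which is unavailable to them because all their gradients share one matrix. This suggests an improvement: draw fresh measurements at each iteration, let the noise average out, and keep both the fast convergence and the sparse state with a much smaller $m$. We determine how far this can go. For $s=d^\theta$ with $0<\theta<1$, polylogarithmically many iterations suffice when $m\ge(2+\epsilon)s\log(d/s)$. When $s\le m\le(2-\epsilon)s\log(d/s)$, every method that keeps $sd^{o(1)}$ bits and entries of each gradient needs polynomially many, and we find the exponent.

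We briefly review the work on sparse recovery by gradient methods. For a fixed matrix, geometric convergence with sparse iterates was also proved by \citet{xiaozhang} and \citet{yang}, and \citet{oymak} related the rate of projected gradient descent to $m$. In that setting $2s\log(d/s)$ is the asymptotic threshold of $\ell_1$ minimization \citep{donoho}. \citet{celentano} and \citet{montanari} proved lower bounds for a constant number of iterations in proportional asymptotics. Stochastic methods with a sparse state go back to \citet{langford} and \citet{duchi}. The methods of \citet{xiao} and \citet{agarwal} work with single samples, but maintain a dense sum of gradients. Lower bounds for estimating sparse structure from noisy samples with $B$ bits of memory or communication were given by \citet{shamir}, \citet{steinhardt}, \citet{braverman}, \citet{dagan} and \citet{acharya}. They are designed for samples that say little about any one coordinate, and they scale with $d/B$. This corresponds to the end $m\approx s$ of our range.

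The closest work is that of \citet{amiraz} on distributed estimation of sparse normal means. For means of size $\sqrt{2\beta\log d}$, in a suitable range of parameters, they recover the support using about $d^{(1-\sqrt\beta)^2}$ machines that report their largest coordinates. The screening step of our algorithm and the form of the exponent follow their idea. The main difference is that we prove a matching lower bound against all adaptive methods with the given budget. We know of no earlier bound with this exponent. Our proof uses the hidden-coordinate argument of \citet{shamir}, truncation of likelihood ratios as in \citet{zhang}, and a Hellinger chain rule in the spirit of \citet{jayram} and \citet{braverman}. Two further steps are needed. The likelihood ratios are polynomially large, so the loss must be only linear in the truncation level. Also, the measurements have no noise, so we create some by hiding a sequence of tiny entries in the signal.

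\section{Algorithm}

Let $\x_*\in\R^d$ have at most $s$ nonzero entries. We write $\cS(\x)$ for the support of $\x$, $\cS_*=\cS(\x_*)$, $[\x]_{\cC}$ for the entries of $\x$ in a set $\cC\subseteq[d]$, and $[v]_+=\max(v,0)$. Logarithms are natural, and $L=\log d$. At iteration $t$ a method chooses $\x_t\in\R^d$ and receives
\begin{equation}\label{eq:oracle}
\g_t=U_t^\top U_t(\x_t-\x_*),
\end{equation}
where $U_1,U_2,\ldots\in\R^{m\times d}$ are independent, with independent $\mathcal N(0,1/m)$ entries.

\begin{definition}[Method with budget $B$]
After seeing $\g_t$, the method keeps a record $M_t=(b_t,[\g_t]_{\cC_t})$. The string $b_t\in\{0,1\}^B$ is a function of $\g_t$ and the earlier records. The set $\cC_t$ has at most $B$ elements and is a function of $b_t$ and the earlier records. The point $\x_{t+1}$ is a function of $M_1,\ldots,M_t$, for $t\ge0$. These functions are arbitrary measurable maps and may depend on an independent random seed.
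\end{definition}

As an example, consider the proximal update of \citet{jin} applied to (\ref{eq:oracle}),
\begin{equation}\label{eq:prox}
\x_{t+1}=\sign(\x_t-\eta_t\g_t)\big[\,|\x_t-\eta_t\g_t|-\eta_t\tau_t\big]_+ ,
\end{equation}
with $\eta_t,\tau_t$ chosen in any way from the earlier records. While its iterates are $K$-sparse, it is a method with budget $K\lceil\log_2(d+1)\rceil$: let $b_t$ describe $\cC_t=\cS(\x_{t+1})$. No rounding is involved. The definition also covers hard thresholding, and every method that has $B$ bits of memory between iterations.

\paragraph{Remark:} The budget restricts what is kept, so it excludes a dense sum of gradients even if the iterates are sparse. With such a sum, $O(L)$ iterations halve the error already at $m=s$ (take $\cC=[d]$ in Algorithm~\ref{alg}). The method also sees only the gradient. This restriction is necessary, because for $m\ge2s$ exhaustive search recovers $\x_*$ from $(U_1,U_1\x_*)$. Finally, our lower bound uses the independence of the $U_t$ and makes no claim about reusing one matrix.

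\medskip
To motivate the algorithm, suppose that $\x-\x_*$ has $s$ entries of equal size. In the gradient, each of them has a mean of about $\sqrt{m/s}$ standard deviations. To be among the $B$ largest entries, it must reach about $\sqrt{2\log(d/B)}$ standard deviations. This happens roughly once in
\begin{equation}\label{eq:N}
N=\exp\Big(\big[\sqrt{\log(d/B)}-\sqrt{m/(2s)}\,\big]_+^2\Big)
\end{equation}
iterations. Algorithm~\ref{alg} waits for these events. It screens the coordinates with one gradient, and averages further gradients only on those selected. Here $C_0$ and $C_1$ are large absolute constants.

\begin{algorithm}[t]
\caption{Screening, Averaging and Thresholding}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} sparsity $s$, list size $K=\lfloor B/(C_1L)\rfloor$
\STATE {\bf Initialize} $\x=0$
\FOR{rounds $1,2,\ldots$}
\STATE Draw a gradient $\g$ at $\x$. Let $\cC$ be the union of $\cS(\x)$ and the indices of the $K$ largest $|g_i|$
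\STATE Let $\Delta$ be the least integer power of two with $\Delta\ge2\|\g\|_2\sqrt{m/(m+d)}$, and set $\tau=\Delta/(40\sqrt s)$
\STATE Draw $\lceil C_0L\rceil$ more gradients at $\x$, round their entries in $\cC$ to the nearest multiple of $\tau$, and let $\bar\g$ be their average
\STATE Update $x_i\leftarrow x_i-\sign(\bar g_i)[\,|\bar g_i|-\tau]_+$ for $i\in\cC$
\ENDFOR
\STATE {\bf Output} $\x$ (stop early if $\g=0$ or if a record does not fit in $B$ bits)
\end{algorithmic}
\end{algorithm}

We close the section with the main results. In them $C$ is a sufficiently large absolute constant and $d\ge C$. The first says that no use of the budget makes substantial progress in much fewer than $N$ iterations.

\begin{thm}\label{thm:lower}
Let $L^4\le s\le m$ and $s\le B\le d$. There is a distribution on $s$-sparse unit vectors $\x_*$ such that, for every method with budget $B$ and every $T\ge1$,
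\[
\Pr\Big(\min_{t\le T+1}\|\x_t-\x_*\|_2\le1-\frac4L\Big)\le CL^2\Big(\frac TN\Big)^{1/4}.
\]
\end{thm}

\begin{thm}\label{thm:upper}
Let $L^4\le s\le m$, $CsL\le B\le d$ and $e^{-d}\le\varepsilon\le1/2$. Algorithm~\ref{alg} has budget $B$ and keeps no exact entries. There is $T\le C(L^5N+L^2\log(1/\varepsilon))$ such that, for every $s$-sparse $\x_*$ with $\|\x_*\|_2\le1$, with probability at least $0.9$, (i) $\cS(\x_t)\subseteq\cS_*$ for all $t\le T+1$, and (ii) $\|\x_{T+1}-\x_*\|_2\le\varepsilon$.
\end{thm}

The next corollary follows at once from the two theorems and (\ref{eq:N}).

\begin{cor}
Let $L^4\le s\le m$ and $CsL\le B\le d$. Let $T_*$ be the least $T\ge1$ for which some method with budget $B$ has $\|\x_{T+1}-\x_*\|_2\le1/2$ with probability at least $0.9$, for every $s$-sparse unit vector $\x_*$. Then $T_*=\Omega(N/L^8)$ and $T_*=O(L^5N)$. In particular, fix $\theta\in(0,1)$ and $\beta>0$, and let $s=d^{\theta+o(1)}$, $B=sd^{o(1)}$ and $m=(2\beta+o(1))s\log(d/s)$. Then
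\[
T_*=(d/s)^{[1-\sqrt\beta]_+^2+o(1)}.
\]
\end{cor}

\section{Analysis}

We begin with notation. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $d$ is large. We write $\TV$ for total variation distance, $D$ for relative entropy, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H$ is a metric, that $H^2$ is convex and does not increase under measurable maps, and that $H^2\le\min(2,D)$. The law of $V$ under $P$ is $P^V$, and $P^{V|\cF}$ is its conditional law.

It is useful to allow measurement noise. Let $G\in\R^{m\times d}$ and $\xi\in\R^m$ have independent standard Gaussian entries. For $\h\ne0$ and $\sigma\ge0$, put
\[
\br=G\h+\sigma\xi,\qquad R=\|\br\|_2,\qquad Z=G^\top\br/R,\qquad \g=RZ/m .
\]
We call $\g$ the gradient with error $\h$ and noise $\sigma$, and denote the law of $(R,Z)$ by $P_{\h,\sigma}$. The gradient (\ref{eq:oracle}) has error $\x_t-\x_*$ and noise $0$. Throughout, $k=\sqrt{m-1}$.

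\begin{lemma}\label{lem:law}
Let $\nu^2=\|\h\|_2^2+\sigma^2$, $\q=(\h,\sigma)/\nu\in\R^{d+1}$ and $W=\langle\xi,\br\rangle/R$.
\begin{enumerate}
\item[(i)] In law, $(Z,W)=X\q+(I-\q\q^\top)Y$, where $X\sim\chi_m$ and $Y\sim\mathcal N(0,I)$ are independent, and $R=\nu X=\langle\h,Z\rangle+\sigma W$.
\item[(ii)] The density of $(Z,W)$ with respect to the product measure $\Gamma=\mathcal N(k\q,I)$ is at most $3$.
\item[(iii)] For $\sigma>0$, the density of $P_{\h,\sigma}$ on $\{R>0\}$ is, up to a factor depending only on $m$ and $d$,
\[
\frac1\sigma\Big(\frac R\nu\Big)^{m-1}\exp\Big(-\frac{\|Z\|_2^2}2-\frac{(R-\langle\h,Z\rangle)^2}{2\sigma^2}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With $A=[G,\xi]$ we have $\br=\nu A\q$ and $(Z,W)=A^\top\br/R$. Since $A\q$ is independent of $A(I-\q\q^\top)$, (i) follows. Let $p(x)\propto x^{m-1}e^{-x^2/2}$ be the density of $X$. Its ratio to the density of $\mathcal N(k,1)$ is largest at $x=k$, where it equals $\sqrt{2\pi}\,p(k)$. Since $p'(k)=0$ and $(\log p)''\ge-2$ on $[k,\infty)$, we have $1\ge p(k)\int_0^\infty e^{-u^2}du$. Thus the ratio is at most $2\sqrt2$, which proves (ii). By (i), $(Z,W)$ has density proportional to $[R/\nu]_+^{m-1}e^{-(\|Z\|_2^2+W^2)/2}$. Changing the variable $W$ to $R$ gives (iii).
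\end{proof}

We first bound the total effect of one record on the individual coordinates of $Z$.

\begin{lemma}\label{lem:info}
Let $\sigma>0$, $P=P_{\h,\sigma}$ and $B\ge L$. Let $M=(b,[\g]_{\cC})$ be a record with budget $B$. Then
\[
\sum_{i=1}^d\E_P\,H^2\big(P^{Z_i|M,W},P^{Z_i|W}\big)=O(B).
\]
\end{lemma}

\begin{proof}
Let $\Gamma_i$ be the $i$th marginal of $\Gamma$. Let $\cF$ be generated by $(b,W,R,[Z]_{\cC})$, so that $M$ and $W$ are $\cF$-measurable. By the triangle inequality through $\Gamma_i$ and convexity, the $i$th term is at most $4\E H^2(P^{Z_i|\cF},\Gamma_i)$.

Condition on a value of $b$ that has probability $\pi_b>0$. This fixes $\cC$, and the density of $(Z,W)$ with respect to $\Gamma$ is now at most $3/\pi_b$. Let $\bar\h$ be $\h$ with its entries in $\cC$ set to zero, and suppose that $\bar\h\neq0$. Let $i_*$ index its largest entry in magnitude, and put
\[
y=\langle\bar\h,Z-\E_\Gamma Z\rangle/\|\bar\h\|_2,\qquad\cD=[d]\setminus(\cC\cup\{i_*\}).
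\]
Given $b$, the field $\cF$ is generated by $(W,[Z]_{\cC},y)$. Under $\Gamma$, the variable $y$ is standard Gaussian, and given all coordinates other than $i_*$ it is Gaussian with variance at least $1/d$. Let $\Gamma'$ be the product of $\mathcal N(0,1)$ and the marginals of $\Gamma$ other than $\Gamma_{i_*}$. The law of $(y,W,[Z]_{\cC},[Z]_{\cD})$ given $b$ therefore has density at most $(3/\pi_b)\sqrt d\,e^{y^2/2}$ with respect to $\Gamma'$. Moreover,
\[
\E[y^2\mid b]\le4\log\E[e^{y^2/4}\mid b]\le4\log(3\sqrt2/\pi_b).
\]
So this law has relative entropy $O(L+\log(1/\pi_b))$ with respect to $\Gamma'$. Since $\Gamma'$ is a product measure, the chain rule and superadditivity of relative entropy give
\[
\sum_{i\in\cD}\E\big[D(P^{Z_i|\cF}\,\|\,\Gamma_i)\mid b\big]=O(L+\log(1/\pi_b)).
\]
If $\bar\h=0$, the same holds with $y$ and $i_*$ omitted. There are at most $B+1$ indices outside $\cD$, and for them we use $H^2\le2$. Averaging over $b$, whose entropy is at most $B$, completes the proof.
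\end{proof}

Theorem~\ref{thm:lower} is trivial if $N<2$ or $T>N$. Until its proof is complete, we assume its hypotheses together with $N\ge2$ and $T\le N$. Put $\mu=\sqrt{m/s}$ and $z=\sqrt{2\log N}$. Then
\begin{equation}\label{eq:range}
\mu+z=\sqrt{2\log(d/B)}\le\sqrt{2L},\qquad N\le d/B,\qquad s\le d/2,\qquad m\le2sL .
\end{equation}
The next theorem is the main step. It shows that one record can hardly distinguish an entry at an unknown position from noise of the same energy.

\begin{thm}\label{thm:step}
Let $0<|a|\le\min\{\sigma/L,\ (1+10/L)\|\h\|_2/\sqrt s\}$ and $\sigma'=\sqrt{\sigma^2-a^2}$. Put $P=P_{\h,\sigma}$ and $P_i=P_{\h+a\e_i,\sigma'}$. Every record $M$ with budget $B$ satisfies
\[
\frac1d\sum_{i=1}^dH^2(P_i^M,P^M)=O(L^2/N).
\]
\end{thm}

\begin{proof}
At most $mL$ indices have $h_i^2>\|\h\|_2^2/(mL)$. By (\ref{eq:range}) and $s\le B$, they contribute at most $2mL/d\le4L^2/N$. Fix any other index $i$. Let $\nu^2=\|\h\|_2^2+\sigma^2$ and $\nu'^2=\|\h+a\e_i\|_2^2+\sigma'^2=\nu^2+2ah_i$. The assumptions give
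\begin{equation}\label{eq:light}
|\nu'^2/\nu^2-1|\le4/m,\qquad k|h_i|/\nu'\le2/\sqrt L,\qquad k|a|/\nu'\le\mu(1+O(1/L)).
\end{equation}
Under both laws, define $W=(R-\langle\h,Z\rangle)/\sigma$ and $W'=(\sigma W-aZ_i)/\sigma'$. By Lemma~\ref{lem:law}(iii), the likelihood ratio is
\[
\ell=\frac{dP_i}{dP}=\frac\sigma{\sigma'}\Big(\frac\nu{\nu'}\Big)^{m-1}\exp\Big(\frac{W^2-W'^2}2\Big).
\]
It depends only on $(W,Z_i)$, and the factor before the exponential is $O(1)$.

We first bound its upper tail under $P_i$. By Lemma~\ref{lem:law}(ii), the law of $(Z_i,W')$ is at most three times the law of $(ka/\nu'+V_1,\ k\sigma'/\nu'+V_2)$, where $V=Y+(kh_i/\nu',0)$ and $Y\sim\mathcal N(0,I_2)$. In these variables $W=k\sigma/\nu'+(aV_1+\sigma'V_2)/\sigma$, so
\[
W^2-W'^2=\frac{k^2a^2}{\nu'^2}+\frac{2ka}{\nu'}V_1+\Big[\Big(\frac{aV_1+\sigma'V_2}\sigma\Big)^2-V_2^2\Big].
\]
The quadratic form in brackets has eigenvalues $\pm a/\sigma$, and so is at most $\|V\|_2^2/L$. If $\|Y\|_2\le z$, then (\ref{eq:range}) and (\ref{eq:light}) give
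\[
\log\ell\le\mu^2/2+\mu z+O(1)=\log\frac d{BN}+O(1).
\]
Since $\Pr(\|Y\|_2>z)=e^{-z^2/2}=1/N$, there is $\Lambda=O(d/(BN))$, independent of $i$, with
\begin{equation}\label{eq:tail}
P_i(\ell>\Lambda)\le3/N .
\end{equation}

Next, let $f=\ell\,\mathbf 1\{\ell\le\Lambda\}$. With expectations and $L^2$ norms taken under $P$,
\begin{align*}
H(P_i^M,P^M)&\le\big\|\sqrt{\E[\ell|M,W]}-1\big\|\\
&\le\big\|\sqrt{\E[\ell|M,W]}-\sqrt{\E[f|M,W]}\big\|+\big\|\sqrt{\E[f|M,W]}-\sqrt{\E[f|W]}\big\|\\
&\qquad+\big\|\sqrt{\E[f|W]}-\sqrt{\E[\ell|W]}\big\|+H(P_i^W,P^W).
\end{align*}
The squares of the first and third terms are at most $\E(\ell-f)\le3/N$, by (\ref{eq:tail}). For two densities $p,p'$ and $0\le f\le\Lambda$, the triangle inequality gives
\[
\Big(\sqrt{\textstyle\int fp}-\sqrt{\textstyle\int fp'}\Big)^2\le\int f\,(\sqrt p-\sqrt{p'})^2\le\Lambda H^2(p,p').
\]
Hence the square of the second term is at most $\Lambda\,\E H^2(P^{Z_i|M,W},P^{Z_i|W})$. By Lemma~\ref{lem:info}, these squares sum over $i$ to $O(\Lambda B)=O(d/N)$.

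For the last term, note that $W=\langle\br,\br-G\h\rangle/(\sigma\|\br\|_2)$ is a function of $(G\h,\br-G\h)$. In both models this pair consists of $m$ independent centered Gaussian pairs with variances $\|\h\|_2^2$ and $\sigma^2$. Their correlation is $0$ under $P$ and $c_i=ah_i/(\sigma\|\h\|_2)$ under $P_i$. Thus $H^2(P_i^W,P^W)\le-\frac m2\log(1-c_i^2)\le mc_i^2$. These bounds sum to at most $m\le2Ld/N$. Adding the contributions proves the theorem.
\end{proof}

We need two more tools. The first is a form of the Hellinger chain rule \citep[cf.][]{jayram}, which we prove for completeness.

\begin{lemma}\label{lem:chain}
Let $\PP$ and $\QQ$ be laws of a finite sequence, with conditional laws $p_t$ and $q_t$ for the $t$th term given the past. If $\eta=\sum_t\E_{\PP}H^2(p_t,q_t)$, then $\TV(\PP,\QQ)\le7\sqrt\eta$.
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. Take densities with respect to $p_t+q_t$, and let $\zeta_t=\sqrt{q_t/p_t}-1$, evaluated at the $t$th term. Under $\PP$, its conditional mean is $-H^2(p_t,q_t)/2$ and its conditional second moment is at most $H^2(p_t,q_t)$. Orthogonality of martingale differences gives $\E|\sum\zeta_t|\le\sqrt\eta+\eta/2$. We also have
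\[
1-\prod_t(1+\zeta_t)^2\le2\Big|\sum_t\zeta_t\Big|+4\sum_t\zeta_t^2 .
\]
This is clear if some $\zeta_t<-1/2$, and otherwise follows from $\log(1+\zeta)\ge\zeta-\zeta^2$. Hence $\TV(\PP,\QQ)=\E[1-\prod_t(1+\zeta_t)^2]_+\le2\sqrt\eta+5\eta$.
\end{proof}

The second says that extremely small noise is invisible even in the whole gradient.

\begin{lemma}\label{lem:tiny}
Let $\|\h\|_2\ge1/2$ and $\sigma\le d^{-3}$. The gradients with error $\h$ and noise levels $\sigma$ and $0$ are at total variation distance $O(d^{-2})$.
\end{lemma}

\begin{proof}
Let $\bv=G\h/\|\h\|_2$ and $\kappa=\sigma/\|\h\|_2$. The components of $m\g/\|\h\|_2$ along $\h$ and orthogonal to $\h$ are $\langle\bv,\bv+\kappa\xi\rangle$ and $\|\bv+\kappa\xi\|_2Y$, where $Y$ is an independent standard Gaussian vector in $\h^\perp$. Condition on the direction of $(\bv,\xi)\in\R^{2m}$, which is independent of its length $\rho$. The two components then have the form $(\alpha\rho^2,\sqrt{\alpha'}\rho Y)$, and without noise they are $(\alpha_0\rho^2,\sqrt{\alpha_0}\rho Y)$.

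Outside an event of probability $e^{-\Omega(m)}$ we have $\|\xi\|_2\le2\|\bv\|_2$, and then $\alpha,\alpha'=\alpha_0(1+O(\kappa))$. So the noise amounts to rescaling $\rho$ and $Y$ by factors $1+O(\kappa)$. By Pinsker's inequality, such a rescaling changes the law of a standard Gaussian vector in $\R^n$ by $O(\kappa\sqrt n)$. The total distance is $O(\kappa\sqrt{m+d})+e^{-\Omega(m)}=O(d^{-2})$, because $L^4\le m\le dL$.
\end{proof}

Theorem~\ref{thm:step} requires noise larger than the entry being hidden, whereas Lemma~\ref{lem:tiny} supplies only $d^{-3}$. We bridge the gap with $O(L^3)$ small entries of increasing size. Once one of them has been replaced by noise, it helps to hide the next.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The signal.} Let $J=\lceil6L^3\rceil$, $n=s-J$ and $a=n^{-1/2}$. Since $s\ge L^4$, we have $a\le(1+4/L)/\sqrt s$. Define
\[
\sigma_{J+1}=La,\qquad\sigma_{j-1}^2=(1-L^{-2})\sigma_j^2\quad(1\le j\le J+1).
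\]
Then $\sigma_{J+1}\le2/L$ and $\sigma_0\le d^{-3}$. Put $a_j=\sigma_j/L\le a$ for $1\le j\le J$, so that $\sigma_j^2=\sigma_{j-1}^2+a_j^2$ and $\sigma_{J+1}^2=\sigma_J^2+a^2$. Draw distinct positions $i_1,\ldots,i_s$ uniformly, together with independent uniform signs $\omega_1,\ldots,\omega_s$. Set
\[
\bu=a\sum_{j>J}\omega_j\e_{i_j},\qquad\x_*=\bu+\sum_{j\le J}a_j\omega_j\e_{i_j}.
\]
Here $\|\bu\|_2=1$, $\|\x_*-\bu\|_2\le2/L$, and $\|\x_*\|_2=1+O(L^{-2})$ is deterministic. The model is invariant under scaling. It therefore suffices to bound the probability of the event $\mathcal E$ that $\|\x_t-\x_*\|_2\le(1-4/L)\|\x_*\|_2$ for some $t\le T+1$. We fix the seed of the method.

\emph{A stopping rule.} Let $\phi$ equal $\pi/2$ on $[0,1-2/L]$, vanish on $[1-1/L,\infty)$, and be linear in between. Run $T+1$ iterations, but before each iteration $t$ stop with probability $\sin^2\phi(\|\x_t-\bu\|_2^2)$. The transcript consists of the records, with a special symbol in every position from the stopping time on. On $\mathcal E$ some $\x_t$ has $\|\x_t-\bu\|_2^2\le1-2/L$. Thus $\Pr(\mathcal E)$ is at most the probability of stopping.

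\emph{Replacing the small entries by noise.} For $0\le j\le J$, let $\PP_j$ be the law of the transcript, given all positions and signs, when entries $1,\ldots,j$ are deleted from the signal and the gradients have noise $\sigma_j$. The stopping rule is the same for every $j$. Whenever a gradient is drawn, $\|\x_t-\bu\|_2^2>1-2/L$, so its error has norm at least $1-4/L$. By Lemma~\ref{lem:tiny}, the true law is within $O(T/d^2)$ of $\PP_0$.

For $1\le j\le J$, condition on all signs and on all positions except $i_j$. Then $i_j$ is uniform on at least $d/2$ positions, and $\PP_j$ does not depend on it. At any history at which a gradient can be drawn, the gradients under $\PP_j$ and $\PP_{j-1}$ are those of Theorem~\ref{thm:step}, with noise $\sigma_j$, amplitude $-\omega_ja_j$ and $i=i_j$. Its hypothesis holds because $(1+4/L)/(1-4/L)\le1+10/L$. Apply Lemma~\ref{lem:chain} with expectations under $\PP_j$, and average over $i_j$ using Jensen's inequality. This gives
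\begin{equation}\label{eq:ladder}
\E\,\TV(\PP_{j-1},\PP_j)\le\eta_0,\qquad\text{where }\eta_0=O\big(L\sqrt{T/N}\big).
\end{equation}

\emph{Hiding each large entry.} Fix $j>J$ and put $\h_t=\x_t-\bu+a\omega_j\e_{i_j}$. Let $\QQ_j$ be the law of the transcript when the gradient has error $\h_t$ and noise $\sigma_{J+1}$, and the stopping probability is $\sin^2\phi(\|\h_t\|_2^2+a^2)$. This law does not depend on $(i_j,\omega_j)$.

Fix a history that has not stopped, and write $\h=\h_t$. Let $\phi_0$ and $p_0$ be the stopping angle and the law of the next record under $\QQ_j$. Let $\phi_i$ and $p_i$ be those under $\PP_J$ when $i_j=i$. The square root of the law of the next symbol is $(\sin\phi,\cos\phi\sqrt p)$. The Hellinger distance between the two laws is therefore at most
\[
|\phi_i-\phi_0|+\cos\phi_0\;H(p_i,p_0).
\]
The arguments of $\phi$ differ by $2a|h_i|$, and both angles vanish if $\|\h\|_2>2$. Hence $\sum_i|\phi_i-\phi_0|^2=O(L^2a^2)=O(1)$. If $\cos\phi_0>0$, then $\|\h\|_2\ge1-4/L$ and Theorem~\ref{thm:step} applies to the second term. Arguing as for (\ref{eq:ladder}), and enlarging the constant in $\eta_0$, we get
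\begin{equation}\label{eq:large}
\E\,\TV(\PP_J,\QQ_j)\le\eta_0\qquad(j>J).
\end{equation}

\emph{Stopping is unlikely.} Draw the transcript from $\PP_J$. Let $\xh=\x_t$ if the run stops at $t$, and $\xh=0$ if it never stops. This is a function of the transcript. Stopping implies $\|\xh-\bu\|_2^2<1-1/L$, so
\[
\|\xh\|_2\le2,\qquad\langle\xh,\bu\rangle\ge\frac1{2L}\mathbf 1\{\text{stop}\}.
\]
Let $\bar\omega_j$ be the conditional mean of $\omega_j$ given the transcript, all positions and the other signs. Then $\E|\bar\omega_j|$ is the expected total variation distance between the versions of $\PP_J$ with $\omega_j=1$ and $\omega_j=-1$. By (\ref{eq:large}), $\E\bar\omega_j^2\le\E|\bar\omega_j|\le2\eta_0$. Consequently,
\[
\E\langle\xh,\bu\rangle=a\,\E\sum_{j>J}\bar\omega_j\widehat x_{i_j}\le2a\Big(\sum_{j>J}\E\bar\omega_j^2\Big)^{1/2}\le2\sqrt{2\eta_0}.
\]
So the run stops with probability at most $4L\sqrt{2\eta_0}$. Returning to the true law through (\ref{eq:ladder}),
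\[
\Pr(\mathcal E)\le4L\sqrt{2\eta_0}+J\eta_0+O(T/d^2)=O(w+w^2),\qquad w=L^2(T/N)^{1/4}.
\]
This proves the theorem when $w\le1$, and the claim is trivial otherwise.
\end{proof}

It remains to analyze Algorithm~\ref{alg}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $C$ large we have $K\ge2s$. Write $\h=\x-\x_*$ at the start of a round.

\emph{Accuracy of a round.} Call the round \emph{good} if (a) $\|\h\|_2\le\Delta\le5\|\h\|_2$, (b) all gradient entries in line 6 have magnitude at most $2\|\h\|_2$, and (c) the unrounded average of those gradients is within $\|\h\|_2/(80\sqrt s)$ of $\h$ in every coordinate. By Lemma~\ref{lem:law}(i), $m^2\|\g\|_2^2/\|\h\|_2^2=X^2(X^2+X'^2)$ with $X\sim\chi_m$ and $X'\sim\chi_{d-1}$. So (a) fails with probability $e^{-\Omega(s)}$. The $i$th entry of a gradient is an average of $m\ge s$ independent variables with mean $h_i$ and subexponential norm $O(\|\h\|_2)$. By Bernstein's inequality, for $C_0$ large, a round is good with probability at least $1-d^{-5}$.

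In a good round $|\bar g_i-h_i|\le\tau$ on $\cC$. Hence, for $i\in\cC$, the new error $h_i^+$ satisfies
\begin{equation}\label{eq:update}
h_i^+\text{ lies between $0$ and }h_i,\qquad|h_i^+|\le\|\h\|_2/(4\sqrt s),
\end{equation}
where the second bound follows from $|h_i^+|\le2\tau$. While all rounds are good, $\cS(\x)$ stays inside $\cS_*$ and never shrinks, and no $|h_i|$ increases. If also $\|\h\|_2\ge\varepsilon$, a record consists either of $K$ indices and the exponent of $\Delta$, which is $O(d)$ in magnitude, or of at most $2K$ integers of size $O(\sqrt s)$. This fits in $B$ bits for $C_1$ large. So a run of good rounds can stop early only after the target accuracy is reached.

We will use at most $d^2$ rounds. At a cost of $d^{-3}$ in probability, we may therefore ignore the bit limit and replace the update in a bad round by $[\x]_{\cC}\leftarrow[\x_*]_{\cC}$. Then (\ref{eq:update}) holds in every round.

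\emph{Probability of selection.} Let $\lambda=\sqrt{2\log(4d/K)}\le\sqrt{2L}$. The gradient is a positive multiple of $Z$. By Lemma~\ref{lem:law}(i), the entries of $Z$ outside $\cS_*$ are standard Gaussian and independent of $[Z]_{\cS_*}$. By Markov's inequality, with probability at least $1/2$ at most $K/2$ of them reach $\lambda$ in magnitude. In that case every $i\in\cS_*$ with $|Z_i|\ge\lambda$ is selected. With $c=|h_i|/\|\h\|_2$, the variable $Z_i$ is distributed, up to sign, as $cX+\sqrt{1-c^2}\,Y$ with $Y\sim\mathcal N(0,1)$ independent of $X$. The median of $\chi_m^2$ exceeds $m-1$, so $\Pr(X\ge k)\ge1/2$. Thus
\begin{equation}\label{eq:select}
\Pr(i\in\cC)\ge\frac14\Pr\Big(Y\ge\frac{\lambda-kc}{\sqrt{1-c^2}}\Big).
\end{equation}
The fraction is decreasing in $c$ because $k>\lambda$, and we read it as $-\infty$ at $c=1$.

Call $i$ \emph{heavy} if $c^2\ge(1-1/L)/s$. Since $\h$ is $s$-sparse, the heavy coordinates carry at least a fraction $1/L$ of $\|\h\|_2^2$. By (\ref{eq:update}), a heavy coordinate in $\cC$ has its error at least halved, and it belongs to $\cS(\x)$ afterwards. For heavy $i$, the fraction in (\ref{eq:select}) is at most $z_K+O(L^{-1/2})$, where $z_K=[\lambda-\sqrt{m/s}]_+$. The map $y\mapsto[\sqrt y-\sqrt{m/(2s)}]_+^2$ is $1$-Lipschitz, so $e^{z_K^2/2}\le4NB/K=O(LN)$. The Gaussian tail bound $\Pr(Y\ge v)=\Omega(e^{-v^2/2}/(1+v))$ for $v\ge0$ now shows that every heavy coordinate is selected with probability at least
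\[
p=\Omega\big(L^{-3/2}/N\big).
\]

\emph{Counting rounds.} Call a heavy coordinate \emph{easy} if it is in $\cS(\x)$ or has $c\ge\lambda/k$. An easy coordinate is in $\cC$ with probability at least $1/8$. Call a round \emph{fast} if, at its start, $\h=0$ or the easy coordinates carry at least a fraction $1/(2L)$ of $\|\h\|_2^2$. Call it \emph{slow} otherwise.

In a slow round, the heavy coordinates that are not easy carry more than a fraction $1/(2L)$ of $\|\h\|_2^2$. Each carries less than $\lambda^2/k^2=O(L/s)$, so there are $\Omega(s/L^2)$ of them. All lie outside $\cS(\x)$, and the support grows by $\Omega(ps/L^2)$ in expectation. Its total growth is at most $s$. Hence the expected number of slow rounds is $O(L^2/p)$, and with probability at least $0.97$ their number is $O(L^{7/2}N)$.

In a fast round, $\E\|\h^+\|_2^2\le(1-\frac3{64L})\|\h\|_2^2$. If $F$ counts the completed fast rounds, then $(1-\frac3{64L})^{-F}\|\h\|_2^2$ is a nonnegative supermartingale with initial value at most $1$. At the last round it is at most $40$ with probability at least $0.97$. On these two events, $O(L^{7/2}N+L\log(1/\varepsilon))\le d^2$ rounds give $\|\h\|_2\le\varepsilon$. Each round uses $O(L)$ gradients, which proves the theorem.
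\end{proof}

\end{document}
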